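\documentclass{amsart}

\usepackage{amsfonts,amssymb}
\usepackage{amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Scaled iterations for the matrix $p$th root]{On the cost of scaled rational iterations for the matrix $p$th root}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The $p$th root of a positive definite matrix with condition number $\kappa$ can be computed to a fixed accuracy in $O(\log\log\kappa)$ scaled Newton steps. Schr\"oder's method preserves $M$-matrices, but takes of the order of $\log\kappa$ steps. We ask whether the two advantages can be combined in an iteration $X_{j+1}=X_jh_j(AX_j^{-p})$, where the $h_j$ are arbitrary real rational functions and the cost is the sum of their degrees. For $p\ge 3$ they cannot. For $p\ge4$ and small tolerances, Schr\"oder's method is optimal up to a constant factor among such iterations that preserve symmetric $M$-matrices. On nonsymmetric $M$-matrices it is optimal in this sense even if no structure is to be preserved. For $p\ge3$ and eigenvalues in the sector $1/\kappa\le|a|\le1$, $|\arg a|\le\theta$, we show that the least cost of a fixed small error has the exact order $(\log\kappa)^{1/q}$ whenever $(p-1)^{q-1}\theta<\pi<(p-1)^q\theta$ for an integer $q\ge1$.
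\end{abstract}

\maketitle

\section{Introduction}

Let $p\ge2$ be an integer and let $A\in\mathbb C^{n\times n}$ have no eigenvalues in $(-\infty,0]$. The standard iterations for the principal root $A^{1/p}$ have the form
\begin{equation}\label{iter}
X_{j+1}=X_jh_j(AX_j^{-p}),\quad j=0,\ldots,k-1,\qquad X_0=I,
\end{equation}
where each $h_j$ is a nonzero rational function with real coefficients. In this paper an \emph{iteration} always means \eqref{iter}, carried out in exact arithmetic. If $d_j$ is the larger of the degrees of the numerator and denominator of $h_j$, we call
$$
N=d_0+\cdots+d_{k-1}
$$
the \emph{cost} of the iteration. Scaling an iterate is thus free. When the degrees are bounded, the cost is comparable to the number of nonconstant steps.

The steps in \eqref{iter} are exactly the real rational rules $r(x,a)$ that respect the homogeneity of the problem, in the sense that $r(tx,t^pa)=tr(x,a)$. They include the methods of Newton, Halley, Chebyshev and Schr\"oder, the inverse Newton iteration, and the K\"onig and Pad\'e families, together with their coupled and scaled forms; see \cite{gawl21,guhi06,high08,iann06,iann08,ziet14}.

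Suppose that $A=I-B$ with $\|B\|\le\rho<1$, and put $\kappa=(1+\rho)/(1-\rho)$. Extending \cite{guo10,lugu18}, Guo and Lu \cite{gulu20} proved that Schr\"oder's iterates are $M$-matrices and decrease to $A^{1/p}$ when $B\ge0$. By their error estimate, a relative error $\eps$ is reached at cost
\begin{equation}\label{slow}
O\bigl(\log\kappa+\log\log(1/\eps)\bigr).
\end{equation}

For $p=2$, scaling replaces $\log\kappa$ here by $\log\log\kappa$, also for complex eigenvalues; see \cite{gawl19} and the references there. For $p\ge3$, Gawlik \cite{gawl21} introduced minimax iterations of the form \eqref{iter}. Gawlik and Nakatsukasa \cite[Section 4]{gana21} showed that the simplest of them, a scaled Newton iteration, achieves $\log\log\kappa$ for positive definite matrices. Complex eigenvalues were examined numerically in \cite{gawl21}, and the gain was found to be smaller. One would like to know whether some choice of the $h_j$ gives this speed together with the structure preservation of \cite{gulu20}, or gives it for complex eigenvalues.

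We prove that neither is possible for $p\ge3$. The following statements hold for all $\kappa\ge3$ and all $\eps$ below a constant that depends only on $p$.

First, suppose that the last iterate has relative error at most $\eps$ and nonpositive off-diagonal entries for every symmetric $B\ge0$ with $\|B\|_2\le\rho$. Then for $p\ge4$ the order \eqref{slow} cannot be improved, and for $p=3$ the cost is at least of order $\sqrt{\log\kappa}$ (Theorem~\ref{struct}). The price of preserving the structure is therefore exponential. If all iterates must lie above $A^{1/p}$ entrywise, then \eqref{slow} is optimal for every $p\ge2$ (Theorem~\ref{mono}).

Second, for $p\ge4$ and nonsymmetric $M$-matrices, \eqref{slow} is optimal without any condition on the structure of the iterates. This holds for a single bidiagonal matrix of large order, so it does not help to let the $h_j$ depend on $A$ (Theorems~\ref{disk} and \ref{single}).

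These results come from a study of the scalar iteration on the sector $1/\kappa\le|a|\le1$, $|\arg a|\le\theta$. For $p\ge3$ and each integer $q\ge1$, we show in Theorem~\ref{sector} that the least cost has the exact order
$$
(\log\kappa)^{1/q}+\log\log(1/\eps)\qquad\text{if}\quad
\frac{\pi}{(p-1)^q}<\theta<\frac{\pi}{(p-1)^{q-1}}.
$$
So on sectors with $\theta<\pi/(p-1)$ we obtain new iterations that beat the order $\log\kappa$, but on no fixed sector of positive angle is $\log\log\kappa$ possible.

The exponent has a geometric explanation. In logarithmic coordinates a sector is a long rectangle, and scaling shortens it by folding it onto itself. Each fold multiplies the width by at least $p-1$, and the width can never exceed $2\pi$. For $p=2$ one can fold indefinitely. For $p\ge3$ there is room for only $q-1$ rounds of folding.

At the exceptional angles $\theta=\pi/(p-1)^q$ our upper and lower bounds do not match, and the cube root on a disk is such a case. Our lower bounds say nothing about algorithms outside \eqref{iter}, such as those that first compute a Schur form or matrix square roots.

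\section{Preliminaries}

Throughout, $\kappa\ge3$ and $\rho=(\kappa-1)/(\kappa+1)$. For $0\le\theta<\pi$ we write
$$
\mathcal S_{\kappa,\theta}=\{a:\ 1/\kappa\le|a|\le1,\ |\arg a|\le\theta\},\qquad
\mathcal D_\kappa=\{a:\ |a-1|\le\rho\}.
$$
The letters $c,C$ denote positive constants, and $u\asymp v$ means $cv\le u\le Cv$. Constants never depend on $\kappa$, on $\eps$, or on the choice of the $h_j$. We let $\eps_p<\min\{\sin(\pi/p),e^{-e}\}$ be a sufficiently small positive number depending only on $p$, and put $t_+=\max\{t,0\}$.

Whenever \eqref{iter} is defined we have $X_j=x_j(A)$, where the rational functions $x_j(a)$ satisfy
\begin{equation}\label{scalar}
x_0=1,\qquad x_{j+1}=x_jh_j(w_j),\qquad w_j=ax_j^{-p}.
\end{equation}
No $w_j$ is constant, because $a^{1/p}$ is not rational. We have
$$
w_{j+1}=\psi_j(w_j),\qquad \psi_j(w)=wh_j(w)^{-p}.
$$
The orders of $\psi_j$ at $0$ and $\infty$ are not divisible by $p$, so $\psi_j$ maps $\{0,\infty\}$ into itself. We say that the iteration has \emph{accuracy} $\eps$ on a set if the relative error
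$$
\Delta(a)=x_k(a)a^{-1/p}-1
$$
satisfies $|\Delta|\le\eps$ there.

Two changes of scale leave the cost unchanged. If $t_0=1$ and $t_1,\ldots,t_k$ are nonzero real numbers, then the functions $t_jx_j$ are generated by the steps
\begin{equation}\label{rescale}
(t_{j+1}/t_j)\,h_j(t_j^pw).
\end{equation}
Also, if an iteration has accuracy $\eps$ on $E$ and $t>0$, then inserting the constant step $t^{1/p}$ at the beginning gives accuracy $\eps$ on $tE$.

For a fixed $m\ge1$, Schr\"oder's method is \eqref{iter} with $h_j(w)=T_m(1-w)$, where $T_m$ is the Taylor polynomial of degree $m$ of $(1-t)^{1/p}$. We will use the following results of Guo and Lu \cite{gulu20}.

\begin{thm}\label{GL}
Let $A=I-B$, with $\|B\|<1$ in a submultiplicative norm. The iterates of Schr\"oder's method satisfy $\|X_k-A^{1/p}\|\le\|B\|^{(m+1)^k}$. If $B\ge0$, they are nonsingular $M$-matrices and decrease entrywise to $A^{1/p}$.
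\end{thm}

If $\|B\|\le\rho$ in an induced norm, then $\|A^{-1/p}\|\le(1-\rho)^{-1/p}\le\kappa$. Since $\rho\le e^{-1/\kappa}$, we get $\|X_kA^{-1/p}-I\|\le\kappa\exp(-(m+1)^k/\kappa)$, which gives \eqref{slow}.

The derivative of $\psi_j$ in logarithmic coordinates is
$$
\sigma_j(w)=\frac{w\psi_j'(w)}{\psi_j(w)}=1-p\,\frac{wh_j'(w)}{h_j(w)}.
$$
On most of the positive axis it is close to one of the numbers $1,1\pm p,1\pm2p,\ldots$. To measure this, put
$$
\eta_j(y)=\min\{1,\ \dist(\sigma_j(e^y),1+p\mathbb Z)\},\qquad K=4(1+\log(p+1)).
$$

\begin{lem}\label{slope}
We have $\int_{\mathbb R}\eta_j(y)\,dy\le Kd_j$. In any interval on which $\sigma_j(e^y)$ is finite, the set where it is negative has at most $3d_j$ components.
\end{lem}

\begin{proof}
The function $wh_j'(w)/h_j(w)$ is an integer plus at most $2d_j$ terms $\pm w/(w-t)$ with $t\in\mathbb C\setminus\{0\}$. At $w=e^y$, the number $w/(w-t)$ is within $1/(e^{|y-\log|t||}-1)$ of $0$ if $w<|t|$, and within the same distance of $1$ if $w>|t|$. Hence
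$$
\int_{\mathbb R}\eta_j\,dy\le4d_j\int_0^\infty\min\Bigl\{1,\frac p{e^y-1}\Bigr\}dy
=4d_j\bigl(\log(p+1)+p\log(1+1/p)\bigr)\le Kd_j.
$$
If $d_j=0$, then $\sigma_j=1$. Otherwise $\sigma_j$ has degree at most $2d_j$ and $\sigma_j(0)\ne0$, so its zeros cut an interval into at most $2d_j+1\le3d_j$ pieces.
\end{proof}

The dependence on $\eps$ follows from a degree count. The argument is a crude form of Gonchar's lower bound for Zolotarev's problem \cite{gonc69}.

\begin{lem}\label{acc}
Let $p\ge2$. An iteration with accuracy $\eps\le\eps_p$ on $[1/2,1]$ has cost $N\ge c\log\log(1/\eps)$, where $c$ depends only on $p$. In particular, $N\ge1$.
\end{lem}

\begin{proof}
The function $z/x_k(z^p)$ is the composition of the functions $z/h_j(z^p)$. So $R(z)=x_k(z^p)/z-1$ has degree at most $\prod_j(pd_j+1)\le(p+1)^N$. Let $\omega=e^{2\pi i/p}$. For $z\in E=[2^{-1/p},1]$ we have
$$
|R(z)|\le\eps,\qquad |R(\omega z)|\ge|\omega-1|-\eps\ge\sin(\pi/p).
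$$
The mean of $\log|(\omega z-t)/(z-t)|$ over $z\in E$ is continuous in $t\in\mathbb C$ and tends to $0$ at infinity, so it is bounded. Summing over the zeros and poles $t$ of $R$ gives $\log(\sin(\pi/p)/\eps)\le C(p+1)^N$. The claim follows when $\eps_p$ is small.
\end{proof}

\section{Lower bounds for scalar iterations on a sector}

In this section $p\ge3$ and $0<\theta\le2\pi/3$. We fix an integer $q\ge1$ with
\begin{equation}\label{gamma}
\gamma=1-\frac{\pi}{(p-1)^q\theta}>0,
\end{equation}
and an iteration with accuracy $\eps<\sin(\pi/p)$ on $\mathcal S_{\kappa,\theta}$. Our aim is to bound $L=\log(\kappa/4)$ from above, so we assume that $L>2$.

It is convenient to replace the sector by the lens
$$
\Omega=\Bigl\{\frac{u+r}{1+ru}:\ u\ne0,\ |\arg u|<\theta\Bigr\},\qquad r=e^{-L/2}.
$$
This is a simply connected domain, and $\Omega\cap\mathbb R=(r,1/r)$. The arguments of $u+r$ and $1+ru$ both lie between $0$ and $\arg u$. Moreover,
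\begin{equation}\label{cos}
|u+t|\ge(|u|+t)\cos(\tfrac12\arg u),\qquad t>0.
\end{equation}
Hence $|\arg a|<\theta$ and $r/2\le|a|\le2/r$ on $\Omega$, that is, $\Omega\subset(2/r)\mathcal S_{\kappa,\theta}$. After a change of scale, the iteration has accuracy $\eps$ on $\Omega$.

The function $w_k$ omits $0$ and $\infty$ on $\Omega$. Since every $\psi_j$ maps $\{0,\infty\}$ into itself, the same holds for all $w_j$, and hence for all $x_j$. Using \eqref{rescale} with $t_j=\pm1$, we may assume that all $x_j$ are positive on $\Omega\cap\mathbb R$. This does not alter $x_0$ or $x_k$. We can then define on $\Omega$ the analytic functions
$$
\zeta_j=\log a-p\log x_j,
$$
which are real on $\Omega\cap\mathbb R$. They satisfy $w_j=e^{\zeta_j}$ and $x_ja^{-1/p}=e^{-\zeta_j/p}$.

\begin{lem}\label{strip}
For $0\le j\le k$ we have $|\im\zeta_j|<\pi$ on $\Omega$.
\end{lem}

\begin{proof}
Otherwise, by connectedness, $\im\zeta_j(a)=\pm\pi$ for some $a\in\Omega$. Then $w_j(a)$ is real. All steps have real coefficients, so $w_{j+1}(a),\ldots,w_k(a)$ and $x_k(a)/x_j(a)$ are real as well. Thus $x_k(a)a^{-1/p}$ lies on the line $e^{\mp i\pi/p}\mathbb R$. This line has distance $\sin(\pi/p)>\eps$ from $1$, a contradiction.
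\end{proof}

So $V_j=\zeta_j(\Omega)$ is a domain in the strip $|\im\zeta|<\pi$. With the principal logarithm, $F_j(\zeta)=\log\psi_j(e^\zeta)$ maps $V_j$ analytically onto $V_{j+1}$, and
$$
\zeta_{j+1}=F_j\circ\zeta_j,\qquad F_j'(\zeta)=\sigma_j(e^\zeta).
$$
Let $\lambda_j$ be the density of the hyperbolic metric of $V_j$. We normalize the metric so that a strip $|\im\zeta|<\vartheta$ has density $\pi/\vartheta$ on the real axis. By the Schwarz--Pick lemma \cite{ahlf73}, analytic maps, and in particular inclusions, do not increase this metric. Therefore
\begin{equation}\label{pick}
\lambda_j(y)\ge1,\qquad \lambda_j(y)\ge|F_j'(y)|\,\lambda_{j+1}(F_j(y)),\qquad y\in V_j\cap\mathbb R.
\end{equation}

We follow the real intervals $Y_0=[1-L/2,\,L/2-1]$ and $Y_{j+1}=F_j(Y_j)$. Since $\zeta_k=-p\log(1+\Delta)$ and $\eps<\sqrt3/2$, the last one has length $|Y_k|\le3p$. For $0\le i\le q$ put
$$
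\beta_i=\frac{\pi}{(p-1)^i\theta},\qquad \gamma_i=2^{i-q}\gamma,\qquad
f_i(\lambda)=\gamma_i-(\lambda-\beta_i)_+,
$$
and define
$$
\Phi_{j,i}=\max_{Y\subset Y_j}\int_Yf_i(\lambda_j(y))\,dy\ \ge0.
$$
The maximum is over closed subintervals, including single points. Roughly speaking, $\Phi_{j,i}$ measures the longest stretch on which $V_j$ is at least $(p-1)^i$ times as wide as $V_0$.

For $\lambda\ge1$ we have $f_q(\lambda)=1-\lambda\le0$. Also $f_i\le1$. Hence
\begin{equation}\label{ends}
\Phi_{j,q}=0,\qquad \Phi_{k,i}\le3p.
\end{equation}
The function $\log((e^\zeta-r)/(1-re^\zeta))$ maps $V_0$ conformally onto the strip of half-width $\theta$. Differentiating it gives
$$
\lambda_0(y)=\beta_0\Bigl(1+\frac1{e^{L/2+y}-1}+\frac1{e^{L/2-y}-1}\Bigr).
$$
Since $2\int_1^\infty(e^t-1)^{-1}dt<1$, the choice $Y=Y_0$ shows that
\begin{equation}\label{start}
\Phi_{0,0}\ge2^{-q}\gamma(L-2)-\beta_0.
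\end{equation}

The next lemma is the main step. It says that one step can shorten a stretch substantially only by producing a long stretch that is $p-1$ times as wide.

\begin{lem}\label{rec}
For $0\le j<k$ and $0\le i<q$,
$$
\Phi_{j,i}\le\Phi_{j+1,i}+3d_j\Phi_{j+1,i+1}+p^qKd_j.
$$
\end{lem}

\begin{proof}
By \eqref{gamma}, $\gamma_i+\beta_i\le1+(p-1)^q\le p^q$. For every $t\ge0$ we have
$$
\gamma_i\le t\gamma_i+\gamma_i(1-t)_+,\qquad
(\lambda-t\beta_i)_+\le(\lambda-\beta_i)_++\beta_i(1-t)_+,
$$
and therefore
\begin{equation}\label{elem}
f_i(\lambda)\le t\gamma_i-(\lambda-t\beta_i)_++p^q(1-t)_+.
\end{equation}
For $y\in Y_j$ write $\lambda=\lambda_j(y)$, $\mu=\lambda_{j+1}(F_j(y))$ and $\sigma=F_j'(y)$. Then $\lambda\ge|\sigma|\mu$ by \eqref{pick}.

If $\sigma\ge0$, we take $t=\sigma$. Then $(1-t)_+\le\eta_j(y)$, and \eqref{elem} gives
\begin{equation}\label{up}
f_i(\lambda)\le\sigma f_i(\mu)+p^q\eta_j(y).
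\end{equation}
If $\sigma<0$, we take $t=|\sigma|/(p-1)$. Again $(1-t)_+\le\eta_j(y)$, because $1+p\mathbb Z$ has no point strictly between $1-p$ and $1$. Moreover $t\beta_i=|\sigma|\beta_{i+1}$ and $t\gamma_i\le|\sigma|\gamma_i=\sigma\gamma_i+|\sigma|\gamma_{i+1}$. So \eqref{elem} gives
\begin{equation}\label{down}
f_i(\lambda)\le\sigma\gamma_i+|\sigma|f_{i+1}(\mu)+p^q\eta_j(y).
\end{equation}

Let $Y=[y_1,y_2]$ attain the maximum in $\Phi_{j,i}$. Define a function $g$ on $Y_{j+1}$ by $g=f_i\circ\lambda_{j+1}$ if $F_j(y_1)\le F_j(y_2)$, and by $g\equiv\gamma_i$ otherwise. In both cases $f_i\circ\lambda_{j+1}\le g\le\gamma_i$ and
$$
\int_Y\sigma\,g(F_j(y))\,dy=\int_{F_j(y_1)}^{F_j(y_2)}g(s)\,ds\le\Phi_{j+1,i}.
$$
In both \eqref{up} and \eqref{down}, the first term on the right is at most $\sigma g(F_j(y))$. Integrating over $Y$ and using Lemma~\ref{slope}, we obtain
$$
\Phi_{j,i}\le\Phi_{j+1,i}+\int_{\{y\in Y:\ \sigma<0\}}|\sigma|f_{i+1}(\mu)\,dy+p^qKd_j.
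$$
The remaining integral is over at most $3d_j$ intervals. On each of them $F_j$ is monotone, and the substitution $s=F_j(y)$ bounds its contribution by $\Phi_{j+1,i+1}$.
\end{proof}

Solving this recursion gives the lower bound.

\begin{thm}\label{lower}
Let $p\ge3$ and $0<\theta\le2\pi/3$, and let $q$ and $\gamma$ satisfy \eqref{gamma}. If an iteration of cost $N$ has accuracy $\eps<\sin(\pi/p)$ on $\mathcal S_{\kappa,\theta}$, then
$$
\gamma\log\kappa\le C^q(1+N/q)^q,
$$
where $C\ge1$ depends only on $p$.
\end{thm}

\begin{proof}
The claim is trivial if $L\le2$. Otherwise let $M=p^qK\ge3p$ and $\tau=q/(2q+3N)\le1/2$, and put
$$
W_j=\sum_{i=0}^{q-1}\tau^{-i}\Phi_{j,i}+M\tau^{-q}.
$$
By Lemma~\ref{rec} and \eqref{ends},
$$
W_j\le W_{j+1}+3\tau d_j\sum_{i=1}^{q-1}\tau^{-i}\Phi_{j+1,i}+2d_jM\tau^{1-q}\le(1+3\tau d_j)W_{j+1},
$$
and $W_k\le2M\tau^{-q}$. Thus
$$
\Phi_{0,0}\le W_0\le e^{3\tau N}W_k\le2Me^q(2+3N/q)^q.
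$$
The result now follows from \eqref{start} and $\beta_0\le p^q$.
\end{proof}

Since $C$ does not depend on $\theta$, the theorem also limits the sectors on which an iteration as fast as that of \cite{gana21} can be accurate.

\begin{cor}
Let $p\ge3$ and $b>0$. There is $c=c(p,b)>0$ such that the following holds for all large $\kappa$. If an iteration of cost at most $b\log\log\kappa$ has accuracy $\eps<\sin(\pi/p)$ on $\mathcal S_{\kappa,\theta}$, then $\theta\le2\pi(\log\kappa)^{-c}$.
\end{cor}

\begin{proof}
Choose $t>0$ with $t\log(C(1+b/t))\le1/2$, and let $q=\lceil t\log\log\kappa\rceil$. Then $C^q(1+N/q)^q=O(\sqrt{\log\kappa})$. For large $\kappa$, Theorem~\ref{lower} therefore excludes the angle $2\pi(p-1)^{-q}$, for which $\gamma=1/2$. Hence $\theta<2\pi(p-1)^{-q}$, and we can take $c=t\log2$.
\end{proof}

\section{Scalar iterations that attain the lower bound}

We again use $\zeta_j=\log a-p\log x_j$, and write $\zeta=y+i\phi$. A step $h$ acts by $\zeta\mapsto\zeta-p\log h(e^\zeta)$. In particular, real translations are free. Put
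$$
R(\ell,\theta)=\{y+i\phi:\ 0\le y\le\ell,\ |\phi|\le\theta\}.
$$
We say that a sequence of steps \emph{finishes} this rectangle if $|e^{-\zeta_k/p}-1|\le\eps$ for all $\zeta_0$ in it. To get accuracy $\eps$ on $\mathcal S_{\kappa,\theta}$ it suffices to finish $R(\log\kappa,\theta)$. In this section $p\ge2$ and $\eps\le\eps_p$.

For a union $E$ of $n$ disjoint intervals $[s_\nu,t_\nu]$, consider the step of degree $n$
$$
h(w)=\prod_{\nu}\frac{1+e^{-s_\nu}w}{1+e^{-t_\nu}w}.
$$
It acts on the strip $|\phi|<\pi$ by
$$
F_E(\zeta)=\zeta-p\int_E\frac{ds}{1+e^{s-\zeta}}.
$$
Since $F_E$ commutes with conjugation, we state estimates for $\phi\ge0$ only. We have
\begin{equation}\label{imag}
\im F_E(\zeta)=\phi-p\int_EP_\phi(y-s)\,ds,\qquad P_\phi(t)=\frac{\sin\phi}{2(\cosh t+\cos\phi)}.
\end{equation}
The kernel $P_\phi$ is nonnegative and has integral $\phi$ over $\mathbb R$. So
\begin{equation}\label{width}
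-(p-1)\phi\le\im F_E(\zeta)\le\phi.
\end{equation}

Suppose that $0\le\phi\le\vartheta<\pi$. By \eqref{cos}, the integrand of $F_E$ differs from the indicator of $\{s<y\}$ by at most $e^{-|y-s|}/\cos(\vartheta/2)$, and $P_\phi(t)\le\phi e^{-|t|}/\cos^2(\vartheta/2)$. Consequently there is $D>0$, depending only on $p$ and $\vartheta$, such that
\begin{equation}\label{real}
|\re F_E(\zeta)-G_E(y)|\le D,\qquad\text{where}\quad G_E(y)=y-p\,|E\cap(-\infty,y]|,
\end{equation}
and
\begin{equation}\label{far}
|\im F_E(\zeta)|\le\phi\qquad\text{if }\dist(y,E)\ge D.
\end{equation}

We first finish a rectangle at a cost linear in its length. The step is a damped form of Halley's method, whose convergence in the right half-plane is due to Iannazzo \cite{iann08}.

\begin{lem}\label{finish}
Let $0<\delta\le1$. The rectangle $R(\ell,\pi-\delta)$ can be finished by
$$
O\bigl((\ell+1)\delta^{-2}+\log\log(1/\eps)\bigr)
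$$
steps of degree one. The implied constant depends only on $p$.
\end{lem}

\begin{proof}
Newton's step $h(w)=(p-1+w)/p$ sends $\zeta$ to $O(\zeta^2)$. So there is $r=r(p)\in(0,1/2)$ such that $O(\log\log(1/\eps))$ Newton steps suffice once $|\zeta|\le2r$.

To reach this disk, let $\tau=c_0\delta^2$ with $c_0=c_0(p)$ small. We iterate
$$
F(\zeta)=F_{[-\tau,\tau]}(\zeta)+p\tau=\zeta-\frac p2\int_{-\tau}^\tau T(\zeta-s)\,ds,\qquad T(\zeta)=\tanh(\zeta/2).
$$
On the strip $|\phi|\le\pi-\delta$ we have $|T|\le\max\{1,\cot(\delta/2)\}\le2/\delta$, and $T'=(1-T^2)/2=O(\delta^{-2})$. Hence, for small $c_0$,
\begin{equation}\label{small}
|F(\zeta)-\zeta|\le r,\qquad F(\zeta)=\zeta-p\tau T(\zeta)+O(c_0\tau).
\end{equation}
For $\phi\ge0$, \eqref{width} and \eqref{small} give $-r\le\im F(\zeta)\le\phi$. So $F$ maps the strip into itself.

The quantity
$$
\re\bigl(\bar\zeta\,T(\zeta)\bigr)=\frac{y\sinh y+\phi\sin\phi}{\cosh y+\cos\phi}
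$$
is the weighted mean of $y\coth(y/2)\ge\max\{2,|y|\}$ and $\phi\tan(\phi/2)\ge\phi^2/2$, with weights $\sinh^2(y/2)$ and $\cos^2(\phi/2)$. For $|\zeta|\ge r$ it is at least $c_1|\zeta|$, with $c_1=c_1(r)>0$. Indeed, if $|y|\ge r/2$, then the first term carries a fixed fraction of the weight. Otherwise $|\phi|\ge r/2$, both terms are bounded below, and $\zeta$ is bounded. Thus for $|\zeta|\ge r$,
$$
|\zeta-p\tau T(\zeta)|\le|\zeta|-pc_1\tau+\frac{p^2\tau^2|T(\zeta)|^2}{2r}=|\zeta|-pc_1\tau+O(c_0\tau).
$$
If $c_0$ is small enough, this gives $|F(\zeta)|\le|\zeta|-c_1\tau$ for $|\zeta|\ge r$. For $|\zeta|\le r$ we have $|F(\zeta)|\le2r$ by \eqref{small}. Every orbit from the rectangle therefore enters the disk $|\zeta|\le2r$ within $O((\ell+1)/\tau)$ steps and stays there.
\end{proof}

The next lemma folds a rectangle $n$ times in such a way that no point is widened twice. On the real axis, folding is the familiar mechanism behind scaled Newton iterations \cite{byxu08,gana21}.

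\begin{lem}\label{fold}
Let $\theta'=(p-1)\theta<\pi$. For all $\ell>0$ and $n\ge1$, there are $n$ steps of degree one that carry $R(\ell,\theta)$ into $R(\ell/n+Cn,\theta')$. Here $C$ depends only on $p$ and $\theta$.
\end{lem}

\begin{proof}
Take $D$ as in \eqref{real} and \eqref{far} with $\vartheta=\theta'$. Let $b=\ell/(pn)$ and $E_j=[3jD,\,3jD+b]$, and put $\zeta_{j+1}=F_{E_j}(\zeta_j)$ for $0\le j<n$. Write $\zeta_j=y_j+i\phi_j$. The function $G_{E_j}$ has slopes $1$, $1-p$, $1$, and satisfies
\begin{equation}\label{zig}
\min\{y,-(p-1)b\}\le G_{E_j}(y)\le\max\{3jD,\,y-pb\}.
\end{equation}

We claim that for each $j$ at least one of the following holds:
$$
\text{(i)}\quad|\phi_j|\le\theta;\qquad\qquad
\text{(ii)}\quad|\phi_j|\le\theta'\ \text{ and }\ y_j\le(3j-1)D.
$$
For $j=0$ we have (i). Assume the claim for $j$. If (ii) holds, then $\dist(y_j,E_j)\ge D$, and \eqref{real}, \eqref{far} and \eqref{zig} give (ii) for $j+1$. If (i) holds and $\dist(y_j,E_j)\ge D$, then (i) persists by \eqref{far}. If (i) holds and $\dist(y_j,E_j)<D$, then $|\phi_{j+1}|\le\theta'$ by \eqref{width}. In this case $y_j<(3j+1)D+b$, so $y_{j+1}\le(3j+2)D$ by \eqref{real} and \eqref{zig}. This is (ii) for $j+1$, and the claim is proved.

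In particular \eqref{real} applies at every step. By \eqref{zig} and induction,
$$
-(p-1)b-jD\le y_j\le\max\{3jD,\ \ell-jpb+jD\}.
$$
Hence $-\ell/n-nD\le y_n\le3nD$. A translation, included in the last step, completes the proof.
\end{proof}

If $p=2$ or $\theta=0$, then $\theta'=\theta$ and the lemma can be used repeatedly with $n=2$. Together with Lemma~\ref{finish}, this recovers the known cost $O(\log\log\kappa+\log\log(1/\eps))$ of \cite{gawl19,gana21}.

When $\theta'=\pi$, a short fold is still useful.

\begin{lem}\label{crit}
Let $p\ge3$, $\theta=\pi/(p-1)$ and $n\ge2$. Then $R(\frac p4n\log n,\theta)$ can be finished at cost $O(n+\log\log(1/\eps))$.
\end{lem}

\begin{proof}
Let $b=1+\frac14\log n$, and apply $F_E$ with $E=\bigcup_{j=0}^{n-1}[jpb,\,jpb+b]$. For $0\le y\le npb$ we have $-(p-1)b\le G_E(y)\le0$.

The set $[y-b-1,\,y+b+1]\setminus E$ has measure at least $1$. For $0\le\phi\le\theta\le\pi/2$ we have $P_\phi(t)\ge\phi e^{-|t|}/(2\pi)$. So the integral in \eqref{imag} is at most $\phi(1-e^{-b-1}/(2\pi))$, and
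$$
\frac\pi2\ge\im F_E(\zeta)\ge-(p-1)\phi\Bigl(1-\frac{e^{-b-1}}{2\pi}\Bigr)\ge-\pi+\frac{e^{-b}}6.
$$
By \eqref{real}, the image lies in a translate of $R(Cb,\pi-e^{-b}/6)$. Since $be^{2b}=O(n)$, the result follows from Lemma~\ref{finish}.
\end{proof}

We can now determine the cost on a sector.

\begin{thm}\label{sector}
Let $p\ge3$ and $0<\theta<\pi$, and let $q$ be the least integer with $(p-1)^q\theta\ge\pi$. For $\kappa\ge3$ and $0<\eps\le\eps_p$, let $N^*$ be the least cost of an iteration \eqref{iter} with accuracy $\eps$ on $\mathcal S_{\kappa,\theta}$. If $(p-1)^q\theta>\pi$, then
$$
N^*\asymp(\log\kappa)^{1/q}+\log\log(1/\eps),
$$
and this order is attained with steps of degree at most one. If $(p-1)^q\theta=\pi$, then
$$
c\Bigl((\log\kappa)^{1/(q+1)}+\log\log\frac1\eps\Bigr)\le N^*\le
C\Bigl(\Bigl(\frac{\log\kappa}{\log\log\kappa}\Bigr)^{1/q}+\log\log\frac1\eps\Bigr).
$$
The constants depend only on $p$ and $\theta$.
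\end{thm}

\begin{proof}
The lower bounds follow from Lemma~\ref{acc} and Theorem~\ref{lower}, the latter applied with $q$ in the first case and $q+1$ in the second. If $\theta>2\pi/3$, then $q=1$ and we apply it to the smaller angle $2\pi/3$.

For the first upper bound, let $n=\lceil(\log\kappa)^{1/q}\rceil$. Since $(p-1)^{q-1}\theta<\pi$, we may use Lemma~\ref{fold} $q-1$ times. After $i$ uses the rectangle has length $O(n^{q-i})$ and half-width $(p-1)^i\theta$. The last rectangle has length $O(n)$, and we finish it by Lemma~\ref{finish}.

For the second upper bound, let $n\ge2$ be the least integer with $n^q\log n\ge\log\kappa$. Then $n=O((\log\kappa/\log\log\kappa)^{1/q})$. The same $q-1$ rounds leave a rectangle of length $O(n\log n)$ and half-width $\pi/(p-1)$. We finish it by Lemma~\ref{crit}, with a constant multiple of $n$ in place of $n$.
\end{proof}

\section{Optimality of Schr\"oder's method for the matrix $p$th root}

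Let $\theta_1=\arccos(1/4)$, so that $2\pi/5<\theta_1<\pi/2$. If $|a|\le1/4$ and $|\arg a|\le\theta_1$, then $|1-a|^2\le1-|a|/4$, and therefore
\begin{equation}\label{stolz}
|1-a|\le1-|a|/8.
\end{equation}
For $\theta=2\pi/5$, condition \eqref{gamma} holds with $q=q_p$, where
$$
q_3=2,\qquad q_p=1\quad(p\ge4).
$$

We begin with the disk, which is the setting of Theorem~\ref{GL}.

\begin{thm}\label{disk}
For $\kappa\ge3$ and $0<\eps\le\eps_p$, let $N_{\mathcal D}$ be the least cost of an iteration \eqref{iter} with accuracy $\eps$ on $\mathcal D_\kappa$. If $p\ge4$, then
$$
N_{\mathcal D}\asymp\log\kappa+\log\log(1/\eps),
$$
with constants depending only on $p$, and Schr\"oder's method with any fixed $m$ attains this order. If $p=3$, then
$$
c\Bigl(\sqrt{\log\kappa}+\log\log\frac1\eps\Bigr)\le N_{\mathcal D}\le
C\Bigl(\frac{\log\kappa}{\log\log\kappa}+\log\log\frac1\eps\Bigr).
$$
\end{thm}

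\begin{proof}
By \eqref{stolz}, $\mathcal D_\kappa$ contains all $a$ with $8(1-\rho)\le|a|\le1/4$ and $|\arg a|\le2\pi/5$. For large $\kappa$ it thus contains $\frac14\mathcal S_{\kappa/64,2\pi/5}$, and the lower bounds follow from Theorem~\ref{lower} and Lemma~\ref{acc}. For bounded $\kappa$, Lemma~\ref{acc} alone suffices. The upper bound for $p\ge4$ is \eqref{slow}. For $p=3$ we use $\mathcal D_\kappa\subset(1+\rho)\mathcal S_{\kappa,\pi/2}$ and Theorem~\ref{sector}.
\end{proof}

In view of the remark after Lemma~\ref{fold}, the order \eqref{slow} is therefore optimal on the disk if and only if $p\ge4$.

In practice, scaling parameters are often computed from determinants, norms or eigenvalues of the iterates, so that the $h_j$ depend on $A$. The next result covers all such strategies with real parameters, because it concerns one matrix. Let $J_n$ be the nilpotent Jordan block of order $n$.

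\begin{thm}\label{single}
Let $p\ge4$, $\kappa\ge3$ and $0<\eps\le\eps_p$, and let $A$ be the $M$-matrix $I-\rho J_n$. If $n\ge n_0(p,\kappa,\eps)$, then every iteration \eqref{iter} with $\|X_kA^{-1/p}-I\|_\infty\le\eps$ has cost
$$
N\ge N_{\mathcal D}\ge c\bigl(\log\kappa+\log\log(1/\eps)\bigr).
$$
\end{thm}

\begin{proof}
Suppose that for infinitely many $n$ there is such an iteration of cost less than $N_{\mathcal D}$. By \eqref{rescale} we may remove its constant steps, and then normalize $h_0,h_1,\ldots$ in turn so that each numerator and each denominator has a coefficient vector of norm one. This changes the last iterate only by a nonzero real factor.

Along a subsequence, the number of steps and their degrees are fixed and all coefficients converge. The limits define an iteration of cost less than $N_{\mathcal D}$. Clearing denominators in \eqref{scalar}, we can write the original last iterates as $t_nP_n/Q_n$, where $t_n$ is real and the polynomials $P_n,Q_n$ have bounded degrees and converge to $P,Q$. These limits are nonzero, by induction on the steps, because no $w_j$ of the limiting iteration is constant. The last iterate of the limiting iteration is $P/Q$.

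Put $a=1-\rho z$. Let $g_n(z)$ be the Taylor polynomial of degree $n-1$ of the relative error of the $n$th iteration. The sum of the moduli of its coefficients is $\|X_kA^{-1/p}-I\|_\infty$. So $|g_n|\le\eps$ on the unit disk, and
$$
t_nP_n(a)=Q_n(a)\,a^{1/p}(1+g_n(z))+O(z^n).
$$
By Montel's theorem we may assume that $g_n\to g$ locally uniformly, with $|g|\le\eps$. Comparing Taylor coefficients shows that $t_n$ tends to some $t\ne0$, and that $tP(a)/Q(a)=a^{1/p}(1+g(z))$ for $|z|<1$. The limiting iteration, followed by the constant step $t$, thus has accuracy $\eps$ on $\mathcal D_\kappa$. This contradicts the definition of $N_{\mathcal D}$.
\end{proof}

We turn to symmetric $M$-matrices. Let $\mathcal M_\kappa$ be the set of matrices $I-B$, of all orders, with $B=B^T\ge0$ and $\|B\|_2\le\rho$. They are positive definite, with condition number at most $\kappa$. Their eigenvalues fill $[1-\rho,1+\rho]$. So the requirement
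\begin{equation}\label{macc}
\|X_kA^{-1/p}-I\|_2\le\eps\qquad\text{for all }A\in\mathcal M_\kappa
\end{equation}
amounts to accuracy $\eps$ on this interval, and it can be met at cost $O(\log\log\kappa+\log\log(1/\eps))$. However, preserving the signs of the entries forces accuracy on a complex sector, although all eigenvalues are real.

\begin{thm}\label{struct}
Let $p\ge3$, $\kappa\ge3$ and $0<\eps\le\eps_p$. Suppose that an iteration \eqref{iter} satisfies \eqref{macc}, and that its last iterate $X_k$ has nonpositive off-diagonal entries for every $A\in\mathcal M_\kappa$. Then
$$
N\ge c\bigl((\log\kappa)^{1/q_p}+\log\log(1/\eps)\bigr),
$$
where $c$ depends only on $p$. For $p\ge4$, Schr\"oder's method with any fixed $m$ is optimal among these iterations up to a constant factor.
\end{thm}

\begin{proof}
Write $x_k(1-z)=u_0-\sum_{i\ge1}u_iz^i$ near $z=0$. We first show that $u_i\ge0$, by a classical argument; cf.\ \cite{miwi79}. Let $H$ be the adjacency matrix of the path on $i+1$ vertices. For small $t>0$ we have $I-tH\in\mathcal M_\kappa$, and the $(1,i+1)$ entry of $x_k(I-tH)$ is $-u_it^i+O(t^{i+1})$. Hence $u_i\ge0$. In other words, the sign pattern established in \cite{gulu20} for Schr\"oder's method is necessary here.

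The function $x_k(1-z)$ has no pole in $[0,\rho]$. By Pringsheim's theorem, the radius of convergence of the series exceeds $\rho$. Thus $x_k$ is nondecreasing and concave on $[1-\rho,1]$, and it is positive there by \eqref{macc}.

Let $t=|a|\in[16(1-\rho),1/4]$ and $|\arg a|\le\theta_1$. By \eqref{stolz} and $u_i\ge0$,
$$
|x_k'(a)|\le\sum_{i\ge1}iu_i(1-t/8)^{i-1}=x_k'(t/8)\le\frac{x_k(t/8)-x_k(t/16)}{t/16}\le\frac{16x_k(t)}t.
$$
Integrating along the circular arc from $t$ to $a$ gives $|x_k(a)|\le(1+8\pi)x_k(t)\le54t^{1/p}$. So $|\Delta(a)|\le55$ for all these $a$.

By Montel's theorem and the identity theorem, the following holds if $\eps_p$ is small enough. A function that is analytic and bounded by $55$ on $|\re\zeta|<1$, $|\im\zeta|<\theta_1$, and bounded by $\eps_p$ on $(-1,1)$, is bounded by $\frac12\sin(\pi/p)$ on the segment $\re\zeta=0$, $|\im\zeta|\le2\pi/5$. We apply this to $\Delta(te^\zeta)$ for each $t\in[16e(1-\rho),1/(4e)]$. The endpoints of this interval have ratio $(\kappa+1)/(128e^2)>\kappa/1000$.

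For $\kappa\ge3000$, the iteration therefore has accuracy $\frac12\sin(\pi/p)$ on a positive multiple of $\mathcal S_{\kappa/1000,2\pi/5}$. The lower bound follows from Theorem~\ref{lower} and Lemma~\ref{acc}, and for smaller $\kappa$ from Lemma~\ref{acc} alone. The last assertion follows from Theorem~\ref{GL} and \eqref{slow}.
\end{proof}

There is no such obstruction for $p=2$. The scaled Newton iterates for the square root are Pick functions that are positive on $(0,\infty)$, since this class is closed under positive linear combinations and under $x\mapsto a/x$. Such functions preserve nonsingular $M$-matrices \cite{ando80}. On the other hand, convergence from above is expensive for every $p$.

\begin{thm}\label{mono}
Let $p\ge2$, $\kappa\ge3$ and $0<\eps\le\eps_p$. Suppose that an iteration \eqref{iter} satisfies \eqref{macc}, and that $X_j\ge A^{1/p}$ entrywise for all $j$ and all $A\in\mathcal M_\kappa$. Then
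$$
N\ge\frac{\log(\kappa/2)-p\eps}{4(1+\log(p+1))}.
$$
Schr\"oder's method with any fixed $m$ is optimal among these iterations up to a constant factor.
\end{thm}

\begin{proof}
Let $g_j=x_j-a^{1/p}$. Matrices of order one show that $g_j\ge0$ on $[1-\rho,1]$. For $1-\rho\le a<a'\le1$, the matrix
$$
A=\frac12\begin{pmatrix}a+a'&a-a'\\a-a'&a+a'\end{pmatrix}
$$
is in $\mathcal M_\kappa$, and the off-diagonal entry of $g_j(A)$ is $(g_j(a)-g_j(a'))/2$. So $g_j$ is nonincreasing.

Hence the nonconstant analytic function $\zeta_j=-p\log(1+g_ja^{-1/p})$ is increasing on $[1-\rho,1]$. Let $Y_j$ be its range. The map $\zeta_{j+1}\circ\zeta_j^{-1}$ from $Y_j$ onto $Y_{j+1}$ is increasing. Its derivative $\sigma_j(e^y)$ is thus nonnegative, and so it is at least $1-\eta_j(y)$. By Lemma~\ref{slope}, $|Y_{j+1}|\ge|Y_j|-Kd_j$. Since $|Y_0|\ge\log(\kappa/2)$ and $|Y_k|\le p\eps$, the inequality follows. The last assertion follows from it together with Lemma~\ref{acc}, Theorem~\ref{GL} and \eqref{slow}.
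\end{proof}

\end{document}
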